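# Three Extra Dimensions: Exact Cutting Planes Beyond Constant Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yang, Zhu, and Zhang minimize geodesically convex functions on hyperbolic space with one Euclidean ellipsoid. Their method works because the Klein chart makes every subgradient halfspace affine, and by Beltrami's theorem such a chart forces constant curvature. An ellipsoid, however, need not have the dimension $d$ of the manifold. We ask how many extra coordinates are needed to escape this rigidity.

The answer is three. If the cuts become affine in $\mathbb R^{d+2}$, the curvature is still constant. For every $d\ge3$ they become affine in $\mathbb R^{d+3}$ on
$$
\mathbb V^d_\kappa=\mathbb H^{d-2}_{-\kappa^2}\times_{\cosh}\mathbb H^2_{-\kappa^2/4},
$$
a Hadamard manifold that is neither homogeneous nor Einstein. For $d\ge5$ it is the only new complete simply connected example. On surfaces, no number of extra coordinates helps. On a ball of radius $r$ in $\mathbb V^d_\kappa$, one ellipsoid reaches accuracy $\varepsilon Mr$ for $M$-Lipschitz objectives after
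$$
O\bigl(d^2(s+\log(e/\varepsilon))\bigr),\qquad s=\kappa r,
$$
steps of cost $O(d^2)$, as in hyperbolic space.

**Key words.** geodesically convex optimization, ellipsoid method, Beltrami's theorem, affine immersion, Veronese embedding, warped product

**MSC codes.** 53B20, 53A15, 53C24, 90C25

## 1. Motivation from Beltrami rigidity and the lifted setting

The Klein method of [1] rests on the equivalence
$$
\langle g,\log_xy\rangle\le0\iff a(g)^{\mathsf T}\bigl(\Phi(y)-\Phi(x)\bigr)\le0,
$$
where $\Phi$ is one fixed chart and $a(g)$ is linear in $g$. That paper also shows that a chart with affine cuts straightens geodesics, so it exists only in constant curvature. We keep the equivalence and enlarge the target space.

Throughout, $\mathcal M$ is a connected smooth Riemannian manifold of dimension $d\ge2$.

**Definition 1.1 (affine-cut lift).** Let $U\subset\mathcal M$ be open and strongly convex. A *lift* of $U$ in $\mathbb R^N$ consists of a smooth map $\psi:U\to\mathbb R^N$ and a smooth family of linear maps $A_x:\mathbb R^N\to T_x\mathcal M$ such that $A_xD\psi_x$ is invertible and
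$$
\langle g,\log_xy\rangle\le0\iff (A_x^*g)^{\mathsf T}\bigl(\psi(y)-\psi(x)\bigr)\le0
$$
for all $x,y\in U$ and $g\in T_x\mathcal M$. We say that $\mathcal M$ *lifts locally to* $\mathbb R^N$ if every point has such a neighborhood.

Linearity in $g$ matters for the algorithm. Every point of $\psi(x)+\ker A_x$ lies on all the cuts at $x$, so it can serve as an ellipsoid center before the subgradient is known.

For $d\ge3$, let $\mathbb V^d_\kappa$ be $\mathbb H^{d-2}_{-\kappa^2}\times\mathbb H^2_{-\kappa^2/4}$ with the metric
$$
ds_1^2+\varphi^2\,ds_2^2,\qquad \varphi=\cosh\bigl(\kappa\operatorname{dist}(o,\cdot)\bigr),
$$
where $o$ is a point of the first factor.

**Theorem 1.2 (threshold theorem).**

1. If $d=2$ and $\mathcal M$ lifts locally to some $\mathbb R^N$, then $\mathcal M$ has constant curvature.
2. If $d\ge3$ and $\mathcal M$ lifts locally to $\mathbb R^N$ with $N\le d+2$, then $\mathcal M$ has constant curvature.
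3. For $d\ge3$, $\mathbb V^d_\kappa$ is a Hadamard manifold with sectional curvatures in $[-\kappa^2,-\kappa^2/4]$ and nonconstant scalar curvature. It has a global lift in $\mathbb R^{d+3}$.
4. Let $d\ge5$ and let $\mathcal M$ be complete and simply connected. Then $\mathcal M$ lifts locally to $\mathbb R^{d+3}$ if and only if it is a space form or some $\mathbb V^d_\kappa$.

**Theorem 1.3 (lifted cutting-plane theorem).** Let $f$ be geodesically convex and $M$-Lipschitz on any ball $\bar B(x_0,r)\subset\mathbb V^d_\kappa$. Let $s=\kappa r$ and $\varepsilon\in(0,1)$. Algorithm 8.2 returns a queried point $\hat x$ with $f(\hat x)-\min f\le\varepsilon Mr$ after at most
$$
T=\left\lceil 2(d+3)(d+4)\log\frac{C_0\sinh s\cosh^2s}{s\varepsilon}\right\rceil
$$
steps, where $C_0$ is an absolute constant. Each step uses at most one first-order query, two symmetric $3\times3$ eigenproblems, and $O(d^2)$ further arithmetic operations.

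**Remark 1.4 (scope).** Parts 1 and 2 of Theorem 1.2 are local, and no part assumes symmetry or compactness. Part 4 is false for $d=4$ (Section 10). We do not classify the case $N=d+3$ when $d=3,4$, and we do not solve the optimization problem on general Hadamard manifolds.

## 2. Related work

Criscitiello, Martínez-Rubio, and Boumal [2] asked for a linearly convergent first-order method with polynomial work per query. They treated constant curvature with the geodesic maps of [3] and identified Beltrami's theorem [4] as the obstacle to extending that technique. The one-chart bound that we match is from [1].

Rusciano's centerpoint method [5] applies on Hadamard manifolds but has no known efficient implementation. The ellipsoid method of Criscitiello and Kim [6] concerns horospherically convex functions on hyperbolic space. The recent polynomial method [7] treats locally symmetric manifolds, and $\mathbb V^d_\kappa$ is not locally symmetric.

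A lift is an affine immersion in the sense of Nomizu and Sasaki [8], with normal sections that are geodesics. The isometric analogue is classical. It includes O'Neill's isotropic immersions [9], whose defining identity reappears in (4.3), and the submanifolds with geodesic normal sections of Chen and Verheyen [10]. It also includes the planar geodesic immersions of Little [11] and Sakamoto [12], where Veronese embeddings are the basic examples. Those works require the immersion to be isometric and the normal spaces to be orthogonal. We require neither.

The warped-product formulas are those of Bishop and O'Neill [13]. The argument for surfaces is modeled on the classical theorem that an algebraic system of irreducible curves, with one member through a general set of points, is linear.

## 3. The warped model, Veronese coordinates, and exact cuts

Write $(a\otimes b)w=\langle b,w\rangle a$, and let $R_vw=R(w,v)v$ be the Jacobi operator.

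Let $\mathcal B$ have constant curvature $k$, let $\varphi>0$ satisfy $\operatorname{Hess}\varphi=-k\varphi\,ds^2$ on $\mathcal B$, and let $\mathcal F$ be a surface with Gauss curvature $K$. Then $k_0=|\nabla\varphi|^2+k\varphi^2$ is constant. By [13], the warped product $\mathcal B\times_\varphi\mathcal F$ has
$$
R_v=k\bigl(|v|^2I-v\otimes v\bigr)+\mu\,Jv\otimes Jv,\qquad \mu=\frac{K-k_0}{\varphi^2}.\tag{3.1}
$$
Here $J$ rotates the fiber plane $P$ by a right angle and vanishes on $P^\perp$. For every geodesic $c$ of $\mathcal F$, the hypersurface $\mathcal B\times_\varphi c$ is totally geodesic.

By scaling, it suffices to study $\mathbb V^d=\mathbb V^d_1$. It has $k=k_0=-1$ and $\mu=3/(4\varphi^2)$. Hence its sectional curvatures lie in $[-1,-1/4]$ and its scalar curvature is nonconstant. It is complete and simply connected.

Put $L=\operatorname{diag}(-1,1,1)$ and represent a point as $x=(z,W)$, where
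$$
z\in\mathbb R^{d-2},\qquad \varphi=\sqrt{1+|z|^2},\qquad W\in\mathbb R^3,\quad W^{\mathsf T}LW=-1,\quad W_0>0.
$$
Thus $(\varphi,z)$ and $W$ lie on unit hyperboloids, and distance in the fiber is twice the distance on the second hyperboloid. Define
$$
\Psi(x)=(\varphi WW^{\mathsf T},z)\in\operatorname{Sym}_3\times\mathbb R^{d-2}\cong\mathbb R^{d+4},
$$
$$
\bigl\langle (Y,z),(Y',z')\bigr\rangle_{\rm V}=2\operatorname{tr}(LYLY')-\operatorname{tr}(LY)\operatorname{tr}(LY')-z^{\mathsf T}z'.
$$

**Proposition 3.1 (Veronese linearization of Riemannian cuts).** For $x,y\in\mathbb V^d$ and $\rho=\operatorname{dist}(x,y)$,
$$
\cosh\rho=\langle\Psi(x),\Psi(y)\rangle_{\rm V}.\tag{3.2}
$$
Fix $x_0$ and set
$$
\psi(y)=\frac{\Psi(y)}{\cosh\operatorname{dist}(x_0,y)},\qquad \ell_{x,g}(Z)=-\langle D\Psi_xg,Z\rangle_{\rm V}.
$$
Then $\psi$ takes values in the affine hyperplane $\mathcal H=\{Z:\langle\Psi(x_0),Z\rangle_{\rm V}=1\}\cong\mathbb R^{d+3}$, and
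$$
\ell_{x,g}(\psi(y))=\frac{\sinh\rho}{\rho\,\cosh\operatorname{dist}(x_0,y)}\,\langle g,\log_xy\rangle.\tag{3.3}
$$
In particular, $\psi$ is a global lift.

*Proof.* The points $x=(z,W)$ and $y=(z',W')$ lie in some $\mathbb H^{d-2}\times_\varphi c$. If $\xi$ is arclength on $c$, then $(\varphi\cosh\xi,\varphi\sinh\xi,z)$ maps this totally geodesic hypersurface isometrically onto the unit hyperboloid $\mathbb H^{d-1}$. Geodesics of $\mathbb V^d$ minimize, so
$$
\cosh\rho=\varphi\varphi'\cosh(\xi-\xi')-z^{\mathsf T}z'.
$$
The double-angle formula gives $\cosh(\xi-\xi')=2(W^{\mathsf T}LW')^2-1$, which proves (3.2).

Differentiating in $x$, with $\nabla_x\cosh\rho=-(\sinh\rho/\rho)\log_xy$, gives (3.3). The functional $\ell_{x,g}$ is linear in $g$ and vanishes at $\psi(x)$. By (3.3), the corresponding map $A_xD\psi_x$ is a positive multiple of the identity. ∎

## 4. The structure equations of a lift

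Let $(\psi,A)$ be any lift. The vectors $A_x(\psi(y)-\psi(x))$ and $\log_xy$ define the same halfspace, so they are positively proportional.

We use the following division fact. A smooth vector function $X$ parallel to its argument $w$ is a smooth multiple of $w$, because $X_1$ vanishes on $\{w_1=0\}$. Taking $w=\log_xy$ and rescaling $A_x$, we obtain
$$
A_x\bigl(\psi(y)-\psi(x)\bigr)=\lambda(x,y)\log_xy,\qquad \lambda>0\text{ smooth},\quad\lambda(x,x)=1.\tag{4.1}
$$

Identify $T_x\mathcal M$ with its image under $D\psi_x$. Then $\mathbb R^N=T_x\mathcal M\oplus\mathcal N_x$, where $\mathcal N_x=\ker A_x$, and $A_x$ is the projection onto the first summand. Split the flat derivative as
$$
D_XY=\nabla'_XY+h(X,Y),\qquad D_X\xi=-S_\xi X+\nabla^\perp_X\xi .
$$
The connection $\nabla'$ is torsion-free and $h$ is symmetric. Flatness of $D$ gives the Gauss equation
$$
R'(X,Y)Z=S_{h(Y,Z)}X-S_{h(X,Z)}Y.
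$$
It also gives the Codazzi equation: the derivative $\nabla h$, formed with $\nabla'$ and $\nabla^\perp$, is totally symmetric [8].

**Lemma 4.1 (Jacobi operators are shape operators).** There is a one-form $\phi$ such that the Levi-Civita connection $\nabla$ satisfies
$$
\nabla'_XY=\nabla_XY+\phi(X)Y+\phi(Y)X.\tag{4.2}
$$
For every tangent vector $v$,
$$
S_{h(v,v)}v\in\mathbb Rv,\qquad S_{(\nabla h)(v,v,v)}v\in\mathbb Rv.\tag{4.3}
$$
At each point there is an endomorphism $\Lambda$ of the tangent space with
$$
\tfrac32S_{h(v,v)}\equiv R_v+v\otimes\Lambda v\pmod{\mathbb RI}.\tag{4.4}
$$

*Proof.* Let $\gamma$ be a geodesic with any regular parametrization. By (4.1), every derivative of $\psi\circ\gamma$ has tangential part parallel to $v=\gamma'$. For the second derivative, this says that $\nabla'$ and $\nabla$ have the same unparametrized geodesics, which is (4.2).

With a $\nabla'$-affine parameter,
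$$
(\psi\circ\gamma)''=h(v,v),\qquad(\psi\circ\gamma)'''=-S_{h(v,v)}v+(\nabla h)(v,v,v).
$$
Thus $S_{h(v,v)}v=\sigma(v,v)v$ for a symmetric bilinear form $\sigma$. One more derivative gives the second assertion of (4.3).

Polarization yields
$$
S_{h(v,v)}w+2S_{h(v,w)}v=\sigma(v,v)w+2\sigma(v,w)v.
$$
Adding twice the Gauss equation for $R'(w,v)v$ gives
$$
3S_{h(v,v)}w=2R'(w,v)v+\sigma(v,v)w+2\sigma(v,w)v.
$$
By (4.2), $R'(w,v)v-R(w,v)v=p_1(v,v)w+p_2(v,w)v$ for bilinear forms $p_1,p_2$. This proves (4.4). ∎

The left side of (4.4) ranges in a space of dimension at most $N-d$. This restricts the curvature at every point.

## 5. Curvature tensors with at most three extra coordinates

**Lemma 5.1 (algebraic threshold).** Let $R$ be an algebraic curvature tensor, not of constant curvature, on a Euclidean space $V$ of dimension $d\ge3$. Suppose that the operators $R_v+v\otimes\Lambda v$ span a space of dimension at most $c$ modulo $\mathbb RI$. Then $c\ge3$.

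If $c=3$ and $d\ge5$, then $\Lambda=kI$ for some $k$, and $R$ has the form (3.1) for some plane $P$ and some $\mu\ne0$.

*Proof.* Assume that either $c\le2$, or $c=3$ and $d\ge5$.

*Step 1: $\Lambda$ is scalar.* Taking skew parts shows that the bivectors $v\wedge\Lambda v$ span at most $c$ dimensions.

Suppose $v\wedge\Lambda v\ne0$ for some $v$. The span contains every $v\wedge\Lambda w+w\wedge\Lambda v$. The images of these in $\Lambda^2(V/\mathbb Rv)$ span $d-2$ dimensions, while $v\wedge\Lambda v$ maps to zero. Hence $d-1\le c$, which leaves only $d=3$ and $c=2$.

In that case some $a\ne0$ satisfies $\det(a,v,\Lambda v)=0$ for all $v$. So $\Lambda=kI+a\otimes b$ for some $k$ and $b$. Both spans have dimension two, so an operator in our span with zero skew part is scalar. For $v\perp b$, it follows that $R_v+k\,v\otimes v$ is scalar. Every plane containing such a $v$ therefore has curvature $k$. Since every plane meets $b^\perp$, the curvature is constant, a contradiction.

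Thus $\Lambda=kI$. The operators $Q_u=R_u-k(|u|^2I-u\otimes u)$ are the Jacobi operators of a nonzero curvature tensor $Q$. Their span $\mathcal W$ has dimension at most $c+1\le4$, and at most $c$ if $I\notin\mathcal W$.

*Step 2: an extremal plane.* Choose a plane $P$ on which the sectional curvature $\mu$ of $Q$ has the largest absolute value. Write $u=v+z$ with $v\in P$ and $z\perp P$.

By the first variation, $Q$ vanishes on three vectors of $P$ and one of $P^\perp$. Hence $Q_v$ is block diagonal with $P$-block $\mu Jv\otimes Jv$. The $P$-block of $Q_u$ is $\mu Jv\otimes Jv+m(z)$, where $m(z)$ is the $P$-block of $Q_z$.

Taking $P$-blocks maps $\mathcal W_0=\operatorname{span}\{Q_v:v\in P\}$ isomorphically onto the three-dimensional space $\operatorname{Sym}(P)$. Therefore $\mathcal W=\mathcal W_0+\mathbb RE$, where $E$ has zero $P$-block and may vanish. Write
$$
Q_u=Q^0(u)+\tau(u)E,\qquad Q^0(u)\in\mathcal W_0,
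$$
with $\tau$ a quadratic form vanishing on $P$. Let $E_0:P^\perp\to P$ be the off-diagonal block of $E$. The $P$-component of $Q_uu=0$ is
$$
m(z)v+\tau(u)E_0z=0.\tag{5.1}
$$

*Step 3: $E_0=0$.* Otherwise $\dim\mathcal W=4$, so $c=3$ and $I\in\mathcal W$. Being block diagonal, $I$ lies in $\mathcal W_0$. Comparing $P$-blocks gives $Q_{e_1}+Q_{e_2}=\mu I$ for an orthonormal basis $e_1,e_2$ of $P$. Thus
$$
\operatorname{tr}m(z)=\langle(Q_{e_1}+Q_{e_2})z,z\rangle=\mu|z|^2.
$$
By (5.1), $E_0z=0$ now implies $z=0$. Hence $d-2\le2$, contrary to $d\ge5$.

*Step 4.* Equation (5.1) now gives $m=0$, so $Q^0(u)=Q_v$. The other component of $Q_uu=0$ is
$$
Q_vz+\tau(v+z)Ez=0.
$$
The first term is homogeneous of degree two in $v$ and the second has degree at most one, so both vanish. Consequently $Q_u=\mu Ju\otimes Ju$ for all $u$. These operators span three dimensions modulo $\mathbb RI$, so $c\ge3$. ∎

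## 6. The borderline dimension

**Proposition 6.1 (local normal form).** Let $d\ge5$ and suppose that $\mathcal M$ lifts locally to $\mathbb R^{d+3}$. Near any point where the sectional curvatures are not all equal, $\mathcal M$ is a warped product $\mathcal B\times_\varphi\mathcal F$ as in Section 3, with
$$
K=k_0/4\ne0.
$$

*Proof.* By Lemmas 4.1 and 5.1, the curvature has the form (3.1) near the point, with $\mu\ne0$. The data $k,\mu,P$ are smooth, since they are determined by the eigenvalues and eigenspaces of the Ricci tensor. Moreover,
$$
\tfrac32S_{h(v,v)}\equiv\mu\,Jv\otimes Jv\pmod{\mathbb RI}.\tag{6.1}
$$
Since $\dim\mathcal N=3$, the map $\xi\mapsto S_\xi$ is injective modulo $\mathbb RI$. Also, $h(v,w)$ depends only on the $P$-components $v_P,w_P$, and $h:S^2P\to\mathcal N$ is an isomorphism.

*Step 1: the metric is warped.* Let $X,Y$ be sections of $P$, and let $Z,Z'$ be sections of $P^\perp$. The Codazzi equation gives
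$$
h(\nabla'_ZZ',X)=0,\qquad h(\nabla'_XZ,Y)=h(X,\nabla'_YZ).
$$
By the first identity and (4.2), $P^\perp$ is autoparallel. Since $h$ is injective on $S^2P$, the second identity forces $X\mapsto(\nabla'_XZ)_P$ to be scalar. The same then holds for $\nabla$, so $P$ is integrable with umbilical leaves. Their mean curvature is parallel, by their own Codazzi equation and $\langle R(X,Y)Y,Z\rangle=0$.

Hiepko's theorem [14] states that an orthogonal splitting into an autoparallel distribution and an umbilical one with parallel mean curvature is locally a warped product $\mathcal B\times_\varphi\mathcal F$. Comparing curvatures shows that $\mathcal B$ has sectional curvature $k$ and that $\operatorname{Hess}\varphi=-k\varphi\,ds^2$. Since $\dim\mathcal B\ge3$, Schur's lemma makes $k$ constant. Put
$$
\nu=K-k_0=\mu\varphi^2\ne0.
$$

*Step 2: three constant subspaces.* Suppose $v$ has nonzero components in both $P$ and $P^\perp$. By (6.1), $S_\xi v\in\mathbb Rv$ forces $\xi\in\mathbb Rh(v,v)$. Therefore (4.3) gives $(\nabla h)(v,v,v)\in\mathbb Rh(v,v)$. By continuity this holds whenever $v_P\ne0$. Differentiating in $v$ gives
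$$
(\nabla h)(v,v,w)\in\operatorname{span}\{h(v,v),h(v,w)\}.\tag{6.2}
$$

Let $\gamma$ be a short unit-speed geodesic with $v=\gamma'$ and $v_P\ne0$. It lies in a totally geodesic hypersurface $\mathcal B\times_\varphi c$, so the normal $n=Jv/|Jv|$ is parallel along $\gamma$. Choose a parallel unit field $e\perp v,n$.

Then $h(v,e)\in\mathbb Rh(v,v)$, and (6.1) gives $S_{h(v,n)}v\in\operatorname{span}\{v,n\}$. Together with (4.2), (4.3) and (6.2), this shows that each of the subspaces
$$
\mathcal S=\operatorname{span}\{v,h(v,v)\},\qquad\mathcal S+\mathbb Re,\qquad\mathcal S+\operatorname{span}\{n,h(v,n)\}
$$
contains the derivatives of its generators. They are therefore constant subspaces of $\mathbb R^{d+3}$ along $\gamma$.

*Step 3: a kernel of rank two.* The fields $e$ and $n$ are eigenvectors of $R_v$, with eigenvalues $k$ and $k+\mu|v_P|^2$. Let $j_1(\alpha,\beta)$ and $j_2(\alpha,\beta)$ solve the corresponding scalar Jacobi equations in $\beta$, with value $0$ and derivative $1$ at $\beta=\alpha$. Differentiating (4.1) in $y$, at $x=\gamma(\alpha)$ and $y=\gamma(\beta)$, gives
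$$
\langle A_xe(\beta),e(\alpha)\rangle=\frac{\lambda\,(\beta-\alpha)}{j_1},\qquad
\langle A_xn(\beta),n(\alpha)\rangle=\frac{\lambda\,(\beta-\alpha)}{j_2}.
$$
The functionals $\langle A_x\,\cdot\,,e(\alpha)\rangle$ and $\langle A_x\,\cdot\,,n(\alpha)\rangle$ vanish on $\mathcal S$. By Step 2, the first kernel is a nonvanishing product $a(\alpha)b(\beta)$, and the second is a sum of two products. Thus
$$
\Gamma=j_1/j_2=a_1(\alpha)b_1(\beta)+a_2(\alpha)b_2(\beta).\tag{6.3}
$$

We now pass to the fiber. The quantity $C=\varphi|v_P|$ is constant along $\gamma$. Arclength $\xi$ on $c$ satisfies $\xi'=C/\varphi^2$, and $\varphi''=-k\varphi+k_0C^2/\varphi^3$ along $\gamma$. The substitution $j=\varphi\,u(\xi)$ turns the two Jacobi equations into
$$
u''+k_0u=0,\qquad u''+Ku=0,
$$
and it leaves the ratio $j_1/j_2$ unchanged. So we may read (6.3) on any short geodesic of $\mathcal F$, with $j_1,j_2$ the kernels of these two equations.

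*Step 4: the curvature of the fiber.* For a sum of two products, $\Gamma\Gamma_{\alpha\beta}-\Gamma_\alpha\Gamma_\beta$ is the product of the two Wronskians. For a Jacobi kernel $j$ this product is $1$, so $(\log|j|)_{\alpha\beta}=j^{-2}$. Hence
$$
\Xi:=(\log\Gamma)_{\alpha\beta}=j_1^{-2}-j_2^{-2},\qquad(\log|\Xi|)_{\alpha\beta}=-2\Xi.\tag{6.4}
$$
The second equation holds because $\Gamma^2\Xi$ is a function of $\alpha$ times a function of $\beta$.

Put $t=\beta-\alpha$ and evaluate coefficients at the midpoint $m=(\alpha+\beta)/2$. Iterating the Jacobi equation twice gives
$$
j_2=t-\frac K6t^3+\Bigl(\frac{K^2}{120}-\frac{K''}{240}\Bigr)t^5+O(t^7),
$$
and the same expansion holds for $j_1$ with $k_0$ in place of $K$. Therefore
$$
-\Xi=\frac\nu3+\Bigl(\frac{\nu(2k_0+\nu)}{15}+\frac{\nu''}{120}\Bigr)t^2+O(t^4).
$$
Since $\partial_\alpha\partial_\beta=\frac14\partial_m^2-\partial_t^2$, equation (6.4) at $t=0$ reads
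$$
\frac{\nu''}{5\nu}-\frac{(\nu')^2}{4\nu^2}=\frac45k_0+\frac{16}{15}\nu.
$$
For $\chi=|\nu|^{-1/4}$ this is $\chi''=-(k_0+\frac43\nu)\chi$. It holds along every geodesic of $\mathcal F$, so
$$
\operatorname{Hess}\chi=H(\chi)\,ds^2,\qquad H=-\bigl(k_0+\tfrac43\nu\bigr)\chi,\qquad H'=-k_0+4\nu.
$$
The identity $\operatorname{div}\operatorname{Hess}\chi=d\Delta\chi+K\,d\chi$ gives
$$
0=(H'+K)\,d\chi=5\nu\,d\chi.
$$
Thus $\chi$ is constant and $H=0$. This means $\nu=-\frac34k_0$, or $K=k_0/4\ne0$. ∎

## 7. The two-dimensional branch

**Proposition 7.1 (surfaces are rigid in every lift dimension).** If a neighborhood of a point $p$ in a surface has a lift, then the Gauss curvature satisfies $dK_p=0$.

*Proof.* Regard $X=A_x(\psi(y)-\psi(x))=\lambda\log_xy$ as a vector field in $x$ with parameter $y$. All derivatives below are taken in $x$. With $\omega$ the area form, define a one-form $\vartheta$ by
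$$
\omega(\nabla_vX,v)=\vartheta(v)\,\omega(X,v)\quad\text{for all }v.\tag{7.1}
$$
Replacing $X$ by $aX$ adds $da/a$ to $\vartheta$ and leaves $d\vartheta$ unchanged.

For $X=\log_xy$ and $\rho=\operatorname{dist}(\cdot,y)$, the formula for $\operatorname{Hess}\rho$ shows that (7.1) holds with $\vartheta=(1-\rho\Delta\rho)\,d\rho/\rho$. This form is smooth across the diagonal. Indeed, $\nabla_v\log_xy+v$ is orthogonal to $\log_xy$, and the division fact of Section 4 applies. In normal coordinates at $y$, the Jacobi equation gives
$$
\vartheta=\Bigl(\tfrac13K(y)+\tfrac14dK_y(x)+O(|x|^2)\Bigr)\,d\tfrac{|x|^2}2 .
$$
Hence, for every $\lambda$,
$$
d\vartheta=\tfrac14\,dK_y\wedge d\tfrac{|x|^2}{2}+O(|x|^2).\tag{7.2}
$$

Now return to the field $X$ of the lift, and take Taylor series at $(p,p)$ in fixed coordinates. Let $\mathbb K$ be the fraction field of $\mathbb C[[x]]$. Let $\mathbb F$ be the field generated over $\mathbb C$ by the series of $\psi_1(y),\dots,\psi_N(y)$. The ring $\mathbb K\otimes_{\mathbb C}\mathbb F$ embeds in the fraction field of $\mathbb C[[x,y]]$. Its fraction field $\mathbb L$ contains the components of $X$, and by (7.1) those of $\vartheta$.

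Since $\mathbb F$ is finitely generated, it is the function field of a normal projective complex variety $\mathcal X$. The base change $\mathcal X_{\mathbb K}$ is normal and projective, has function field $\mathbb L$, and has $\mathbb K$ as its ring of global regular functions.

Let $\mathfrak o$ be the local ring of a prime divisor of $\mathcal X_{\mathbb K}$. It is a discrete valuation ring. It is also a localization of $\mathbb K\otimes\mathcal O(\mathcal X')$ for an affine open set $\mathcal X'\subset\mathcal X$, so it is stable under $\partial/\partial x_i$.

Choose $a\in\mathbb L$ so that both components of $aX$ lie in $\mathfrak o$ and one is a unit. Then $\omega(aX,v)$ is a primitive polynomial in $v$, and $\omega(\nabla_v(aX),v)$ has coefficients in $\mathfrak o$. By Gauss's lemma, their quotient $\vartheta+da/a$ has coefficients in $\mathfrak o$. So does its exterior derivative $d\vartheta$.

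Thus $d\vartheta$ has no poles, and its coefficient lies in $\mathbb K$. In other words, its Taylor series does not depend on $y$. By (7.2) the series vanishes for $y=x$, so it is zero. The linear term of (7.2) now gives $dK_p=0$. ∎

## 8. The lifted cutting-plane algorithm

Take $\kappa=1$, so that $s=r$, and put $R_s=\tanh s$. After an isometry of the fiber, $x_0=(z_0,(1,0,0))$. Let $\varphi_0=\varphi(x_0)$.

For $Z=(Y,z)$, let $(\tilde b,\tilde z)$ be the coordinates of the vector $(-\operatorname{tr}LY,z)$ in a Lorentz frame based at $(\varphi_0,z_0)$. Let $\bar Y$ be the lower $2\times2$ block of $Y$, and let $Y_{0\bullet}=(Y_{01},Y_{02})$. Then
$$
\langle\Psi(x_0),Z\rangle_{\rm V}=\tilde b+2\varphi_0\operatorname{tr}\bar Y.
$$
Hence
$$
\bigl(\tilde z/R_s,\ 2Y_{0\bullet}/R_s,\ 2\varphi_0\bar Y/R_s^2\bigr)\in\mathbb R^{d-2}\times\mathbb R^2\times\operatorname{Sym}_2\tag{8.1}
$$
are affine coordinates on $\mathcal H$. We use the Frobenius norm in the last factor.

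**Lemma 8.1 (uniform roundness).** In the coordinates (8.1), the body $\mathcal K=\operatorname{conv}\psi(\bar B(x_0,r))$ lies in the ball of radius $3$ about the origin. It contains a ball whose radius is an absolute constant $c_0>0$.

*Proof.* Let $y=(z,W)$ lie in $\bar B(x_0,r)$, with $W=(W_0,\bar W)$. Let $\tilde b,\tilde z$ be the coordinates belonging to $\Psi(y)$. Then
$$
C:=\cosh\operatorname{dist}(x_0,y)=\tilde b+2\varphi_0\varphi|\bar W|^2\le\cosh s,\qquad\tilde b^2=1+|\tilde z|^2.
$$
This gives $|\tilde z|/C\le R_s$ and $2\varphi_0\varphi|\bar W|^2/C\le1-1/C\le R_s^2$. The triangle inequality in the base gives $\varphi\le2\varphi_0\tilde b\le2\varphi_0C$. Therefore
$$
\Bigl(\frac{2\varphi W_0|\bar W|}{C}\Bigr)^2=\frac{4\varphi^2|\bar W|^2}{C^2}+\Bigl(\frac{2\varphi|\bar W|^2}{C}\Bigr)^2\le5R_s^2.
$$
The squared norm of $\psi(y)$ is thus at most $7$.

For the inner ball, the points with $\bar W=0$ fill the unit ball of the first factor. Next take $z=z_0$ and choose $|\bar W|$ so that $1-1/C=R_s^2/2$. This is allowed because $R_s^2/2\le1-1/\cosh s$. We obtain the points
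$$
\bigl(0,\ ae,\ \tfrac12ee^{\mathsf T}\bigr),\qquad |e|=1,\qquad a^2\ge\frac{2(C-1)}{C^2R_s^2}\ge\frac12 .
$$
The fixed set $\operatorname{conv}(\{0\}\cup\{(e,ee^{\mathsf T}):|e|=1\})$ has nonempty interior in $\mathbb R^5$. So $\mathcal K$ contains a ball of absolute radius in the last two factors. Averaging it with the unit ball of the first factor proves the claim. ∎

For $Y\in\operatorname{Sym}_3$, put $p_Y(W)=2W^{\mathsf T}LYLW+\operatorname{tr}(LY)$. Then
$$
\langle\Psi(z',W'),(Y,z)\rangle_{\rm V}=\sqrt{1+|z'|^2}\;p_Y(W')-z^{\mathsf T}z'.\tag{8.2}
$$
If $Y\succ0$, then $p_Y$ attains its minimum on the hyperboloid. The minimizer is found by diagonalizing $LYL$ and $L$ simultaneously.

**Algorithm 8.2 (global Veronese cutting plane).** Start from the ball of radius $3$ in the coordinates (8.1). In each of $T$ steps, let $Z=(Y,z)\in\mathcal H$ be the center of the current ellipsoid, and choose a linear functional $\ell$ as follows.

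1. If $Y$ is not positive definite, choose $w\ne0$ with $w^{\mathsf T}Yw\le0$. Set $\ell(Y',z')=-w^{\mathsf T}Y'w$.
2. Otherwise let $W$ minimize $p_Y$, with value $m$. If $m\le|z|$, choose a unit vector $e$ with $e^{\mathsf T}z=|z|$. Set $\ell(Y',z')=e^{\mathsf T}z'-p_{Y'}(W)$.
3. Otherwise put $x=(z/\sqrt{m^2-|z|^2},\,W)$. If $x\notin\bar B(x_0,r)$, let $g=-\log_xx_0$. If $x\in\bar B(x_0,r)$, query $f(x)$ and a subgradient $g$, and return $x$ if $g=0$. Set $\ell=\ell_{x,g}$.

Apply the standard central-cut update to the halfspace $\{Z':\ell(Z')\le\ell(Z)\}$. After the last step, return the best queried point.

**Proposition 8.3 (cut validity).** In every step, $\ell$ is nonconstant on $\mathcal H$ and $\ell(Z)\ge0$. In a step without a query, $\ell\le0$ on $\mathcal K$.

*Proof.* In cases 1 and 2, $\ell(Z)\ge0$ by construction. At $\Psi(z',W')$, the values of $\ell$ are, respectively, $-\varphi'(w^{\mathsf T}W')^2\le0$ and at most $|z'|-\varphi'<0$.

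In case 3, (8.2) shows that $x$ is a critical point of $\langle\Psi(\cdot),Z\rangle_{\rm V}$. Hence $\ell_{x,g}(Z)=0$ for every $g$. If $x$ is outside the ball, convexity of $\operatorname{dist}(x_0,\cdot)$ gives $\langle g,\log_xy\rangle<0$ for $y$ in the ball, and (3.3) applies.

In all cases $\ell$ is negative somewhere on $\psi(\mathbb V^d)$, so it is nonconstant on $\mathcal H$. ∎

## 9. Proofs of the main theorems

*Proof of Theorem 1.2.* Part 1 is Proposition 7.1. Part 2 follows from (4.4), Lemma 5.1 with $c=N-d$, and Schur's lemma. Part 3 was proved in Section 3. Space forms lift locally to $\mathbb R^d$ by central projection, so only the necessity in part 4 remains.

Let $\Omega$ be the open set where the sectional curvatures are not all equal. If $\Omega$ is empty, then $\mathcal M$ is a space form. Otherwise take a component of $\Omega$. By Proposition 6.1, $k$ is constant there, and $\theta=|\mu|^{-1/2}$ is locally a constant multiple of $\varphi$ with
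$$
|\nabla\theta|^2+k\theta^2=\pm\tfrac43.\tag{9.1}
$$
Thus $\theta$ is bounded along paths of finite length in the component. At a boundary point, however, the trace-free Ricci tensor would vanish, forcing $\mu\to0$. So the component is all of $\mathcal M$.

Follow a unit-speed geodesic tangent to $P^\perp$, starting in the direction of $\nabla\theta$ if that is nonzero. Along it,
$$
\theta''=-k\theta,\qquad(\theta')^2+k\theta^2=\pm\tfrac43,
$$
and completeness requires $\theta>0$ on all of $\mathbb R$. This forces $k=-\kappa^2<0$ and the minus sign, so $\theta$ is a multiple of $\cosh\kappa(t-t_0)$.

At $t_0$, equation (9.1) gives $\nabla\theta=0$. Normalize $\varphi=1$ at that point. Nearby, $\varphi=\cosh(\kappa\operatorname{dist})$ on the base, $k_0=-\kappa^2$, and $K=-\kappa^2/4$. Hence $\mathcal M$ and $\mathbb V^d_\kappa$ have isometric open subsets.

By Proposition 6.1, $\mathcal M$ is locally isometric to real-analytic manifolds, so it is real analytic. An isometry between connected open subsets of complete, simply connected, analytic Riemannian manifolds extends to a global isometry [15, Chapter VI, Corollary 6.4]. This proves part 4. ∎

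*Proof of Theorem 1.3.* By scaling, take $\kappa=1$. Let $x^*$ be a minimizer, and suppose every query has $f(x)>f(x^*)+\varepsilon Mr$. Put
$$
\delta=\frac{\varepsilon s}{4\sinh s\cosh^2s}\le\frac14 .
$$
For $x,y$ in the ball, the coefficient in (3.3) lies between $1/\cosh s$ and $\sinh s\cosh s/s$. At a query, the subgradient inequality therefore gives
$$
\ell(\psi(x^*))\le-\frac{\varepsilon Mr}{\cosh s},\qquad\max_{\mathcal K}\ell\le2Mr\,\frac{\sinh s\cosh s}{s}.
$$
Hence $\ell\le0$ on $(1-\delta)\psi(x^*)+\delta\mathcal K$. By Proposition 8.3, every cut retains this set. By Lemma 8.1, the set contains a ball of radius $c_0\delta$.

In dimension $N=d+3$, a central-cut update costs $O(N^2)$ operations and multiplies volume by at most $e^{-1/(2(N+1))}$ [1, Appendix A]. Consequently
$$
T\le2N(N+1)\log\frac{3}{c_0\delta}.
$$
This contradicts the definition of $T$ when $C_0=13/c_0$. The remaining work in a step is a coordinate change of cost $O(d^2)$ and the eigenproblems in cases 1 and 2. ∎

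## 10. Why the uniqueness statement needs its hypotheses

In dimension four there is another example. On the complex hyperbolic plane with curvatures in $[-4,-1]$, let $\Pi_x$ be the projector onto the negative line representing $x$, self-adjoint for the Hermitian form. Then
$$
\cosh^2\operatorname{dist}(x,y)-\tfrac13=\operatorname{tr}\bigl[(\Pi_x-\tfrac13I)(\Pi_y-\tfrac13I)\bigr].
$$
The trace-free self-adjoint matrices form a real space of dimension eight. Normalizing and differentiating as in Proposition 3.1 gives a lift in $\mathbb R^7$.

With more coordinates, new examples appear for every $d\ge3$. Give the fiber of $\mathbb V^d$ curvature $-1/q^2$, where $q\ge2$ is an integer. The distance formula becomes
$$
\cosh\rho=\varphi\varphi'\,T_q(-W^{\mathsf T}LW')-z^{\mathsf T}z',
$$
with $T_q$ the Chebyshev polynomial. This is again a finite sum of products, so the same argument yields a global lift.

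## 11. Conclusion

The least $N$ for which a $d$-manifold of nonconstant curvature has an affine-cut lift in $\mathbb R^N$ is
$$
N=d+3\qquad(d\ge3),
$$
and no such $N$ exists for $d=2$. For $d\ge5$, exactly one complete simply connected geometry, up to scale, appears at this threshold. On that geometry a single Euclidean ellipsoid retains both the additive curvature–accuracy dependence and the quadratic update cost of the Klein method.
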